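# Minimal Gauge Redundancy of Proper Parametrizations for Linear Factorization Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stiefel-AdamW keeps the factors of a rank-$r$ block $W=BA\in\mathbb R^{m\times n}$ from blowing up by giving $A$ orthonormal rows. This leaves $r(r-1)/2$ redundant parameters. For $r\ge2$ and $\min(m,n)\ge2r$, we determine how many of them can be removed. We consider all smooth parametrizations of the rank-$r$ matrices by factor pairs that are proper, that is, that exclude blow-up.

If no loss may acquire a spurious stationary point, none can be removed, and the Stiefel constraint is optimal. If spurious strict saddles are tolerated, all but one can be removed. We construct a compact constraint manifold for $A$, with almost orthonormal rows and a single redundant parameter. For every smooth loss it has no spurious local minimum of rank $r$, and each spurious stationary point of rank $r$ is a strict saddle. Removing the last parameter always creates a spurious local minimum for some loss. The construction is geometric, and we do not claim that it can be implemented efficiently.

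## 1. Introduction

A linear factorization block stores a matrix $W$ as a product $BA$, with $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$. The pairs $(BM^{-1},MA)$, $M\in\mathrm{GL}(r)$, all have the same product. The block therefore has $r^2$ redundant parameters, and its factors can diverge while $W$ stays fixed.

Zangrando, Sutti and Tudisco [ZST26] base their optimizer on the constraint $AA^\top=I_r$. It shrinks the set of factorizations of a rank-$r$ matrix to a copy of $\mathrm O(r)$, whose compactness gives their gradient bound [ZST26, Proposition 4.3]. They list the remaining orthogonal invariance as a limitation. It is not small: an attention head with $r=64$ keeps $2016$ redundant parameters.

Could a better constraint keep the factors bounded and leave fewer? We allow any smooth parametrization by factor pairs. It may couple the factors or use auxiliary variables, and its fibers need not be group orbits. The answer depends on what the parametrization may do to the loss landscape. For $r\ge2$, $\min(m,n)\ge2r$, and proper parametrizations of the matrices of rank exactly $r$, it is as follows.

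| Requirement, for every smooth loss | Least redundancy |
|---|---|
| No spurious stationary points | $r(r-1)/2$ |
| No spurious local minima, and all spurious stationary points are strict saddles | $1$ |
| No spurious local minima | $1$ |

**Contributions.** Under the same assumptions, we prove the following.

1. The Stiefel constraint has the least redundancy among parametrizations without spurious stationary points. Every fiber of such a parametrization contains every rotation of the factors, up to a positive definite rescaling (Theorem 4.2).

2. One redundant parameter suffices if strict saddles are allowed. Our constraint acts on $A$ alone and gives the factor bounds of the Stiefel constraint up to a factor arbitrarily close to one (Theorem 4.3).

3. Zero redundancy forces a spurious local minimum for some loss (Theorem 4.4).

4. For several jointly parametrized blocks, the first row of the table adds up over the blocks, while the other two remain equal to one (Corollary 4.5).

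5. The strict-saddle guarantee of our constraint also holds at ranks at most $r-2$, which includes the LoRA initialization $B=0$. At rank $r-1$ it fails for every compact constraint on $A$ of smaller dimension than the Stiefel manifold (Proposition 4.6).

## 2. Related Work

**Parametrizations and Landscapes.** Levin, Kileel and Boumal [LKB25] characterize the parametrizations that preserve local minima and stationary points, and we use their framework. Properness of the Stiefel parametrization appears in [LKB23]. Quotient geometries [MMBS14] and the desingularization of [KO18, RB24] have no redundant dimensions. Their points do not specify a factor pair, however, so they are not parametrizations in our sense.

**Gauge Fixing.** Topological obstructions to choosing one representative per orbit continuously are known in gauge theory [Sin78] and in equivariant learning, where Dym, Lawrence and Siegel [DLS24] also treat finite frames. Recent work studies the equivariance of adaptive optimizers under gauge changes [Shi26, Sin26]. Equivariant updates, like the horizontal spaces suggested in [ZST26], restrict the direction of a step. They do not reduce the set of feasible pairs.

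**Fold Maps.** Definite folds can be eliminated from maps to surfaces under mild conditions [GK15, Sae17]. For targets of higher dimension, Eliashberg, Galatius and Mishachev [EGM11] trade definite folds for indefinite ones up to bordism, with two-dimensional fibers. Sadykov [Sad21, Proposition 6.1] removes them from broken submersions with even-dimensional fibers over simply connected targets. We borrow this trading idea, and the idea of first cutting singular sets into small pieces [EM97].

**Relation to Prior Work.** The gauge-fixing obstructions above exclude particular ways of removing all redundancy. We find the least redundancy that must remain, which to our knowledge has not been determined before. Our lower bounds apply classical tools: the contractibility of the fiber inside a Stiefel manifold [Ste51], the structure of smooth open maps [Chu63], and the transfer for ramified coverings [Smi83]. The upper bound needs a fold map with one-dimensional fibers over a prescribed target, together with an embedding in the space of factors. We construct it directly.

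## 3. The Proposed Constraint

### 3.1. Problem Setup

Manifolds are smooth, second countable and without boundary, and may be disconnected. Let $\mathcal M_r$ be the manifold of $m\times n$ matrices of rank $r$, of dimension $N=r(m+n-r)$. Let $\mathcal P=\mathbb R_*^{m\times r}\times\mathbb R_*^{r\times n}$ be the set of full-rank pairs, and let $\Phi(B,A)=BA$.

A *parametrization* is a manifold $\Theta$ with a smooth map $\theta\mapsto(B(\theta),A(\theta))\in\mathcal P$ such that
$$\varphi\colon\Theta\to\mathcal M_r,\qquad\varphi(\theta)=B(\theta)A(\theta),$$
is onto. Its *redundancy* is $d=\dim\Theta-N$, which is nonnegative by Sard's theorem. It is *proper* if compact sets have compact preimages. For a closed submanifold $\Theta\subset\mathcal P$, this says exactly that the factors stay bounded while their product stays in a compact subset of $\mathcal M_r$.

Let $\mathcal L\colon\mathbb R^{m\times n}\to\mathbb R$ be smooth. A stationary point $\theta$ of $\mathcal L\circ\varphi$ is *spurious* if $\varphi(\theta)$ is not stationary for $\mathcal L|_{\mathcal M_r}$. Spurious local minima are defined in the same way. A *strict saddle* is a stationary point whose Hessian has a negative direction.

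We use two equivalences [LKB25, Theorems 2.3 and 2.4]:

- **(E1)** No loss has a spurious stationary point if and only if $\varphi$ is a submersion.
- **(E2)** No loss has a spurious local minimum if and only if $\varphi$ is open.

Sufficiency is immediate in both cases. For necessity in (E1), take a linear loss that annihilates the image of $\mathrm D\varphi(\theta)$ but not the tangent space of $\mathcal M_r$. For (E2), take a compact neighborhood of $\theta$ whose image is not a neighborhood of $\varphi(\theta)$, and a smooth $\mathcal L\le0$ vanishing exactly on that image.

The Stiefel parametrization $\{(B,A)\in\mathcal P:AA^\top=I\}$ is a proper submersion with $d=r(r-1)/2$.

### 3.2. Description of the Construction

Since $B$ is free, a constraint on $A$ only has to offer a basis for each possible row space. The Stiefel manifold offers all orthonormal bases. Our constraint offers a generic row space finitely many closed curves of bases.

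We cover the Grassmannian by balls. Over each ball we place a small circle of bases, which shrinks to a point at the boundary. This gives a compact manifold of the desired dimension. It has spurious local minima, because an iterate on a vanishing circle cannot move its row space out of the ball.

We therefore let each circle merge into a circle of another ball before it vanishes. Merging produces only saddles. The difficulty is that no single other ball contains the whole boundary. We first cut the set where circles vanish into small closed components, using an explicit quartic model (Lemma B.4), and then attach each component separately.

## 4. Theoretical Guarantees

**Assumptions 4.1.**

- **(H1)** $r\ge2$ and $\min(m,n)>r$.
- **(H2)** The parametrization is proper.

Assumption (H2) is a locally uniform version of the compactness of fibers in [ZST26], and the lower bounds need it. Consider the disjoint union of the pivoted charts, in each of which $r$ chosen columns of $A$ form the identity. It is a submersion with finite fibers and $d=0$, but its factors blow up at the edge of each chart.

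### 4.1. Optimality of the Stiefel Constraint

**Theorem 4.2** (First-order lower bound). *Under Assumptions 4.1, let $q=\min(r,m-r,n-r)$. If no linear loss has a spurious stationary point, then*
$$d\ge q(q-1)/2.$$
*If also $\min(m,n)\ge2r$, so that $q=r$, every fiber contains all rotations in the following sense. Fix $\theta_0$, and write $A(\theta)=M(\theta)A(\theta_0)$ for $\theta$ in its fiber. Then every element of $\mathrm{SO}(r)$ is the orthogonal polar factor of some $M(\theta)$.*

The proof is in Appendix A. The theorem covers, for example, balancing constraints and three-factor forms $USV^\top$, whenever they satisfy its hypotheses.

### 4.2. One Redundant Parameter

By Theorem 4.2, a smaller constraint must create stationary points. Our main result shows that at rank $r$ they can all be made strict saddles, with a redundancy that does not depend on $r$.

**Theorem 4.3** (One parameter suffices). *Assume (H1) and let $0<\varepsilon<1$. There is a compact submanifold $\mathcal A\subset\mathbb R^{r\times n}$ of dimension $r(n-r)+1$, with $\|AA^\top-I\|_2\le\varepsilon$ on $\mathcal A$, such that every matrix of rank at most $r$ equals $BA$ for some $B$ and some $A\in\mathcal A$. Thus*
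$$\|B\|_F\le(1-\varepsilon)^{-1/2}\|BA\|_F,$$
*and $\mathbb R_*^{m\times r}\times\mathcal A$ is a proper parametrization with $d=1$. For every smooth loss, the function $\mathcal L(BA)$ on $\mathbb R^{m\times r}\times\mathcal A$ has the following properties.*

1. *Where $\operatorname{rank}B=r$, there is no spurious local minimum, and every spurious stationary point is a strict saddle.*
2. *Where $\operatorname{rank}B\le r-2$, every stationary point with $\nabla\mathcal L(BA)\ne0$ is a strict saddle.*
3. *At every rank, $(B,A)$ is a local minimum if and only if $\bigl(B(AA^\top)^{1/2},(AA^\top)^{-1/2}A\bigr)$ is a local minimum under the Stiefel constraint.*

The proof is in Appendix B. The remaining parameter cannot be removed, even by a branched covering.

**Theorem 4.4** (One parameter is necessary). *Under Assumptions 4.1, let $\min(m,n)\ge r+2$. If $d=0$, some smooth loss has a spurious local minimum.*

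The proof is in Appendix C. These three theorems give the table in Section 1.

For a model with several blocks, we apply the definitions of Section 3.1 to the product of their fixed-rank manifolds. The parametrization and the loss may then couple the blocks.

**Corollary 4.5** (Several blocks). *Consider finitely many blocks with $r_\ell\ge2$ and $\min(m_\ell,n_\ell)\ge2r_\ell$. The least redundancy of a proper joint parametrization without spurious stationary points is $\sum_\ell r_\ell(r_\ell-1)/2$. The least redundancy of one without spurious local minima is $1$, and it can be attained with every spurious stationary point a strict saddle.*

### 4.3. The Exceptional Rank

Parts 1 and 2 of Theorem 4.3 omit rank $r-1$. Under the Stiefel constraint, the conclusion of part 2 holds at that rank too (see Appendix B.1). No smaller constraint on $A$ has this property.

**Proposition 4.6** (Rank $r-1$). *Let $r\ge2$ and $\min(m,n)\ge2r$. Let $\mathcal A\subset\mathbb R_*^{r\times n}$ be a compact submanifold such that $\mathbb R_*^{m\times r}\times\mathcal A$ is a parametrization with $d<r(r-1)/2$. Then, for some $W_\star$ of rank $r$, the function $\frac12\|BA-W_\star\|_F^2$ on $\mathbb R^{m\times r}\times\mathcal A$ has a stationary point with $\operatorname{rank}B=r-1$ and positive semidefinite Hessian.*

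The last two results are proved in Appendix D.

## 5. Conclusions, Limitations, and Future Work

For proper parametrizations with $r\ge2$ and $\min(m,n)\ge2r$, the redundancy left by Stiefel-AdamW is exactly what is needed to preserve first-order stationarity. Preserving local minima at rank $r$ needs exactly one redundant parameter.

We do not bound the curvature of $\mathcal A$, the cost of a retraction onto it, or the time needed to leave its saddles, and we prove no convergence result for AdamW on it. Theorem 4.3(1) concerns spurious stationary points only. A true saddle of $\mathcal L|_{\mathcal M_r}$ can lose its negative Hessian direction at a singular point of $\varphi$, although it cannot become a local minimum.

Two questions remain. One is the trade-off between redundancy and the cost of describing the constraint. The other is the exact first-order redundancy when $r<\min(m,n)<2r$.

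## Appendix A. Proof of Theorem 4.2

By the proof of (E1), $\varphi$ is a submersion. Fix $\theta_0$. Its fiber $\mathcal F$ is a compact $d$-manifold. After linear changes of coordinates in $\mathbb R^m$ and $\mathbb R^n$, we may assume that $A(\theta_0)=[I_r\ 0]$ and $B(\theta_0)=[I_r\ 0]^\top$.

For $Q\in\mathrm{SO}(q)$ and $0\le\tau\le\pi/2$, put
$$A_{\tau,Q}=\begin{bmatrix}\cos\tau\,I_q&0&\sin\tau\,Q&0\\0&I_{r-q}&0&0\end{bmatrix}\in\mathbb R^{r\times n},\qquad\widehat Q=\operatorname{diag}(Q,I_{r-q}).$$
Let $B_{\tau,Q}$ be the transpose of the same matrix written with $m$ columns. Define a path in $\mathcal P$ in two parts. First follow $(B_{\tau,Q},A_{\tau,Q})$ from $\tau=0$ to $\pi/2$. Then follow $(B_{\tau,I}\widehat Q^\top,\widehat QA_{\tau,I})$ back to $\tau=0$. The two parts agree at $\pi/2$. The product traces a loop based at $\varphi(\theta_0)$, and the second factor ends at $\widehat QA(\theta_0)$.

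Choose a Riemannian metric on $\Theta$, and lift this loop from $\theta_0$ orthogonally to the fibers. By properness the lift exists for the whole loop, and it depends continuously on $Q$. Its endpoint defines a continuous map $e\colon\mathrm{SO}(q)\to\mathcal F$.

At each time, the explicit path and the lift factorize the same rank-$r$ matrix. They therefore differ by a unique element of $\mathrm{GL}(r)$. This element is continuous in time and in $Q$, and equals $I$ at time zero. Hence the composition
$$\mathrm{SO}(q)\xrightarrow{\ e\ }\mathcal F\xrightarrow{\ M\ }\mathrm{GL}(r)\xrightarrow{\ \text{polar}\ }\mathrm O(r)$$
is homotopic to the inclusion $Q\mapsto\widehat Q$.

This inclusion is injective on homology with $\mathbb Z/2$ coefficients. Indeed, $\mathrm{SO}(q)$ is a subcomplex of a cell structure on $\mathrm{SO}(r)$ whose mod 2 boundary maps vanish [Hat02, §3.D]. It follows that $H_{q(q-1)/2}(\mathcal F;\mathbb Z/2)\ne0$, so $d\ge q(q-1)/2$. If $q=r$, the composition is a self-map of $\mathrm{SO}(r)$ of degree one, and is therefore onto. ∎

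## Appendix B. Proof of Theorem 4.3

Consider a smooth map that lowers dimension by one. A critical point is a *fold* if, in suitable local coordinates, the map is
$$(y,a,b)\mapsto(y,\ a^2\pm b^2).$$
The fold is *definite* for the plus sign and *indefinite* for the minus sign. We call the map a *saddle map* if all its critical points are indefinite folds.

**Lemma B.1.** *A saddle map $F$ is open, and the image of $\mathrm DF$ has codimension at most one. If $p$ is stationary for $\ell\circ F$ and $F(p)$ is not stationary for $\ell$, then $p$ is a strict saddle.*

*Proof.* The first two claims follow from the normal form. In the last one, $p$ must be a fold, and at $F(p)$ we have $\partial_y\ell=0$ while the remaining partial derivative $c$ is nonzero. On $\{y=0\}$, the quadratic part of $\ell\circ F$ is $c(a^2-b^2)$. ∎

**Proposition B.2.** *Let $X$ be a compact manifold of dimension $D\ge2$, and let $\pi\colon Y\to X$ be a principal bundle with connected structure group. There are a compact submanifold $E\subset X\times\mathbb R^3$ of dimension $D+1$, whose projection $f\colon E\to X$ is a surjective saddle map, and a smooth map $\sigma\colon E\to Y$ with $\pi\circ\sigma=f$.*

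We first deduce the theorem, and then prove the proposition.

### B.1. From Saddle Maps to Factorizations

Let $Y=\{A:AA^\top=I\}$, and let $X=\mathrm{SO}(r)\backslash Y$ be the Grassmannian of oriented row spaces, of dimension $r(n-r)$. Take $E$ and $\sigma$ from Proposition B.2. Since $r\ge2$, there is a linear injection $S$ of $\mathbb R^3$ into the symmetric $r\times r$ matrices. Define
$$\mathcal A=\{\exp(Sy)\,\sigma(x,y):(x,y)\in E\}.$$

From $A\in\mathcal A$ we smoothly recover $x$, as the oriented row space, and $y$, from $AA^\top=\exp(2Sy)$. So $\mathcal A$ is an embedded copy of $E$, and its row-space map is $f$. Scaling $S$ down gives $\|AA^\top-I\|_2\le\varepsilon$. Since $f$ is onto, every matrix of rank at most $r$ is represented. The bound on $B$, properness and $d=1$ follow.

*Local form.* Fix $A_0\in\mathcal A$ and let $H=\{\xi\in\mathbb R^{r\times n}:\xi A_0^\top=0\}$. Every $A$ with $AA_0^\top$ invertible can be written uniquely and smoothly as
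$$A=M(A)\,(A_0+\xi(A)),\qquad M(A)\in\mathrm{GL}(r),\quad\xi(A)\in H.$$
Here $\xi$ is the standard local coordinate of the row space. Thus
$$BA=\psi(F(B,A)),\qquad F(B,A)=(BM(A),\xi(A)),\qquad\psi(C,\xi)=C(A_0+\xi).\tag{B.1}$$
After the change of variables $C=BM(A)$, the map $F$ on $\mathbb R^{m\times r}\times\mathcal A$ is locally $\mathrm{id}\times f$. It is therefore a saddle map. Under the Stiefel constraint, the same formula defines a submersion.

*Part 1.* Where $C$ has rank $r$, the map $\psi$ is a local diffeomorphism into $\mathcal M_r$. Both claims follow from Lemma B.1 and (E2).

*Part 2.* Let $(C,A_0)$ be stationary, with $W=CA_0$ and $G=\nabla\mathcal L(W)\ne0$. By Lemma B.1 we may assume that $(C,0)$ is stationary for $\mathcal L\circ\psi$. Then $GA_0^\top=0$. Choose $y$ with $p=G^\top y\ne0$, so that $A_0p=0$. For $z\in\ker C$ and $\tau>0$,
$$\psi(C-t\tau yz^\top,\ tzp^\top)=W-t\tau\,yz^\top A_0-t^2\tau|z|^2\,yp^\top.$$
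The second derivative of the loss along this line, at $t=0$, is
$$-2\tau|z|^2|p|^2+O(\tau^2|z|^2).$$
For small $\tau$, the Hessian of $\mathcal L\circ\psi$ is thus negative definite on a subspace of dimension $\dim\ker C\ge2$. This subspace meets the image of $\mathrm DF$ nontrivially. The Hessian of $\mathcal L\circ\psi\circ F$ is the pullback by $\mathrm DF$, so it has a negative direction. When $F$ is a submersion, as under the Stiefel constraint, $\dim\ker C\ge1$ is enough.

*Part 3.* Take $A_0=A$. Both pairs in the statement are sent by $F$ to $(B,0)$, and under both constraints $F$ is continuous and open. Each pair is therefore a local minimum exactly when $(B,0)$ is a local minimum of $\mathcal L\circ\psi$. ∎

### B.2. Cutting the Definite Folds

Call a smooth function $h(x,u)$ on $X\times\mathbb R$ *admissible* if:

- $h\le1$, and $\{h\ge0\}$ is compact;
- $0$ is a regular value of $h$;
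- $h_{uu}\ne0$ wherever $h=h_u=0$.

For such $h$, the set $\{(x,u,v):v^2=h(x,u)\}$ is a compact $(D+1)$-manifold. Its projection to $X$ is critical exactly where $v=h=h_u=0$. Near such a point, the Morse lemma with parameters gives $h=c(x)\pm\tilde u^2$ with $\mathrm dc\ne0$, and the manifold is $\{c(x)=v^2\mp\tilde u^2\}$. All critical points are therefore folds, and the definite ones correspond to
$$Z(h)=\{h=h_u=0,\ h_{uu}<0\}\subset X\times\mathbb R.$$
This is a compact $(D-1)$-manifold.

**Lemma B.3** (Boxes). *Let $Z$ be a union of components of $Z(h)$. For small $\delta_0>0$, a neighborhood of $Z$ has coordinates $(z,t,u)\in Z\times(-\delta_0,\delta_0)^2$ in which $Z=\{t=u=0\}$ and*
$$h=-t-u^2.$$
*The projection to $X$ is $(z,t,u)\mapsto\iota(z,t)$, where $\iota$ is a local diffeomorphism.*

*Proof.* Near $Z$, the set $\{h_u=0\}$ is a hypersurface transverse to the lines $\{x\}\times\mathbb R$. The restriction of $h$ to it has $Z$ as a regular zero set. Parametrize it by a collar $c(z,t)$ with $h(c(z,t))=-t$.

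The map $(z,t,w)\mapsto c(z,t)+(0,w)$ is a local diffeomorphism, and it is injective on the compact set $Z\times\{(0,0)\}$. It is therefore an embedding near that set. Taylor's formula gives $h=-t-w^2a(z,t,w)$ with $a$ smooth and positive. Take $w\sqrt a$ as the last coordinate. ∎

We call these neighborhoods *boxes*. We reuse the letter $u$ because admissibility and $Z(h)$ are unaffected by reparametrizing the lines $\{x\}\times\mathbb R$.

**Lemma B.4** (Quartic model). *There is a smooth function $g(s,t,u)$ on $[-1,1]\times\mathbb R^2$, equal to $-t-u^2$ if $|t|\ge18$ or $|u|\ge4$, with the following properties at every point where $g=g_u=0$:*

1. *$(g_s,g_t)\ne0$ and $g_{uu}\ne0$;*
2. *if $g_{uu}<0$, then $u\ne0$ and $s\operatorname{sgn}u>-3/5$.*

*Proof.* Choose a smooth $\Gamma(s,u)$ with
$$\Gamma=su+u^2-u^4\ \ (|u|\le2),\qquad u\Gamma_u<0\ \ (|u|\ge2),\qquad\Gamma=-u^2\ \ (|u|\ge4).$$
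This is possible because, at $|u|=2$, the polynomial decreases in $|u|$ and has values in $[-14,-10]$, above $-16$. Note that $|\Gamma|\le16$ for $|u|\le4$.

Choose a smooth $\lambda\colon\mathbb R\to[0,2]$ supported in $[-1/5,-1/20]$, with $\lambda(-1/12)=2$. Choose a smooth $\rho$ supported in $[-4,4]$, with $0\le\rho(u)\le|u|$ and with $\rho(u)=|u|$ for $1/100\le|u|\le2$. Set
$$g_0=-t+\Gamma(s,u)-\lambda(t)\rho(u).$$

For $|u|\ge4$ we have $g_0=-t-u^2$. For $|u|\le4$ and $|t|\ge17$, both $g_0$ and $-t-u^2$ have the strict sign of $-t$. Let $g$ pass from the first to the second by convex interpolation over $17\le|t|\le18$. Then $g=g_0$ near every zero of $g$.

Suppose that $g=g_u=0$. If $|u|\ge2$, then either $\lambda(t)=0$ and $g_u\ne0$, or $\lambda(t)\ne0$ and $g\le1/5-10$. Hence $|u|<2$. If $\lambda(t)\ne0$, then also $|u|>1/100$, since otherwise $g\ge1/20-3/100>0$. So, as a function of $u$ near the point,
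$$g=-t+(s-\lambda(t)\operatorname{sgn}u)\,u+u^2-u^4.$$
The equations $g=g_u=0$ give
$$s-\lambda(t)\operatorname{sgn}u=4u^3-2u,\qquad t=3u^4-u^2,\qquad g_{uu}=2-12u^2.$$

If $u=0$, then $t=0$, $g_t=-1$ and $g_{uu}=2$. If $u\ne0$, then $g_s=u\ne0$ and
$$s\operatorname{sgn}u=\lambda(t)+4|u|^3-2|u|\ \ge\ \lambda(t)-\frac4{3\sqrt6}\ >\ \lambda(t)-\frac35.$$
This proves property 2. Finally, $g_{uu}=0$ would give $u^2=1/6$ and $t=-1/12$. Then $\lambda(t)=2$ and $|s|>7/5$, which is impossible. ∎

**Lemma B.5** (Cutting). *Let $h$ be admissible, and let finitely many open sets cover the projection of $Z(h)$ to $X$. Then $h$ can be changed, inside any given neighborhood of $Z(h)$, to an admissible $h'$ such that each component of $Z(h')$ lies over a single member of the cover.*

*Proof.* By induction, it suffices to treat a union $Z$ of components lying over $O_1\cup O_2$, with $O_1,O_2$ open. We replace it by two disjoint compact sets lying over $O_1$ and $O_2$ respectively.

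Choose a smooth $s\colon Z\to(-1,1)$ with $s<-3/5$ at the points not over $O_1$, and $s>3/5$ at the points not over $O_2$. These two sets are compact and disjoint, so $s$ exists. By Lemma B.4(1), zero is a regular value of
$$(c,z,t,u)\mapsto g(s(z)+c,t,u)$$
for $c$ in a small interval around $0$. By parametric transversality, we may add a small constant to $s$ so that zero is a regular value of $g(s(z),t,u)$. The strict inequalities on $s$ are preserved.

In a box around $Z$, replace $h=-t-u^2$ by
$$h'=\delta^2g\bigl(s(z),\ t/\delta^2,\ u/\delta\bigr).$$
The change is supported in $\{|t|\le18\delta^2,\ |u|\le4\delta\}$, where $h'=O(\delta^2)$. For small $\delta$, Lemma B.4(1) and the choice of $s$ show that $h'$ is admissible.

By Lemma B.4(2), the sign of $u$ splits the part of $Z(h')$ in the box into two disjoint compact sets. Where $u>0$, the point $z$ belongs to the compact set $\{s\ge-3/5\}$, which lies over $O_1$. Since $|t|\le18\delta^2$, we have $\iota(z,t)\in O_1$ for small $\delta$. Likewise, the part with $u<0$ lies over $O_2$. ∎

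### B.3. Replacing a Definite Fold by an Indefinite One

**Lemma B.6** (Joining). *Let $i\ne j$ be integers and let $0<\delta_0<1$. In $(-\delta_0,\delta_0)^2\times\mathbb R^2$, with coordinates $(t,u,v,w)$, let*
$$\Sigma_0=\{u^2+v^2=-t,\ w=i\}\ \cup\ \{v=1,\ w=j\}.$$
*There is a properly embedded surface $\Sigma$, equal to $\Sigma_0$ outside a compact set, such that:*

1. *on $\Sigma$, the coordinate $w$ stays in the closed interval between $i$ and $j$, and*
$$\Sigma\subset\{w=i\}\cup\{v>1\}\cup\{w=j,\ v>-1\};$$
2. *$t|_\Sigma$ has exactly one critical point, which is a nondegenerate saddle.*

*Proof.* Put $b=\delta_0/10$. We describe the level curves of $t$ as it increases from $-2b^2$ to $2b^2$. Initially they are a shrinking circle and a fixed line.

First, smoothly stop the shrinking at radius $b$. Next, translate the center of the circle from $(u,v,w)=(0,0,i)$ to $(0,1+2b,i)$, and then to $(0,1+2b,j)$. During the second translation the circle lies in $\{v>1\}$.

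Both curves now lie in the plane $w=j$. In the coordinates $a=u/b$ and $c=(v-1)/b$, their union is the zero set of
$$K(a,c)=c\,\bigl(a^2+(c-2)^2-1\bigr).$$
The critical points of $K$ are $(0,(4\pm\sqrt7)/3)$. The upper one has a negative value. The lower one is a nondegenerate saddle with value in $(0,1)$.

Follow the curves $K=\tau$ as $\tau$ increases from $0$ to $1$, crossing the critical value at nonzero speed. These curves lie in $0\le c\le4$. For $|a|\ge2$ they are graphs over $a$, because $K_c\ge a^2-7/3>0$. Multiply these graphs by a fixed cutoff with values in $[0,1]$, equal to $1$ for $|a|\le3$ and to $0$ for $|a|\ge4$. The line then stays fixed for $|a|\ge4$.

The level $K=1$ is given by
$$a^2=1/c-(c-1)(c-3),\qquad0<c\le c_*,$$
where $c_*\in(3,4)$ is the only real root of $c(c-1)(c-3)=1$. It is a single arc. By the smooth Schoenflies theorem, its cut-off version can be straightened to $\{c=0\}$ by an isotopy compactly supported in $\{|a|<5,\ -1<c<5\}$. This is the last stage.

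Run the stages consecutively, keeping the curves constant near the times where two stages meet. Their trace is a smooth surface satisfying property 1. Away from the saddle of $K$ it is locally the trace of an isotopy, so $t$ has no other critical point. ∎

### B.4. Proof of Proposition B.2

*Step 1: sheets.* Choose charts $U_1,\dots,U_J$ of $X$, each identified with the open ball of radius $2$, such that the concentric open balls $V_i$ of radius $1/2$ cover $X$. Let $\sigma_i$ be a smooth section of $\pi$ over $U_i$.

Take a smooth nondecreasing $\omega$ with $\omega(a)=a$ for $|a|\le1/2$ and $\omega(a)=\pm1$ for $\pm a\ge1$. For large $\Lambda$, define
$$h_i(x,u)=\omega\bigl(\Lambda(1-|x|^2)-(u-i)^2\bigr)$$
on $U_i\times\mathbb R$, and $h_i=-1$ elsewhere. This function is admissible and equals $1$ on $V_i\times[0,J+1]$. Moreover, $Z(h_i)=\{|x|=1,\ u=i\}$.

*Step 2: cutting.* Cover the sphere $\{|x|=1\}\subset U_i$ by finitely many coordinate balls, each contained in some $U_i\cap V_j$. Apply Lemma B.5 inside $\{1/2<|x|<2,\ |u-i|<1/2\}$, and keep the name $h_i$. Then:

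- $\{h_i\ge0\}$ lies over $U_i$, and $h_i=1$ on $V_i\times[0,J+1]$;
- $Z(h_i)\subset\{|u-i|<1/2\}$;
- each component $Z$ of $Z(h_i)$ lies over a ball $O_Z\subset U_i\cap V_j$, for some $j=j(Z)$.

Here $j\ne i$, since $h_i=0$ and $h_j=1$ on $Z$. Put
$$E_0=\bigsqcup_{i=1}^J\{(x,u,v,w):v^2=h_i(x,u),\ w=i\}\subset X\times\mathbb R^3.$$
We call the $i$-th set in this union sheet $i$.

*Step 3: joining.* The components $Z$ of all the sets $Z(h_i)$ are finitely many disjoint compact subsets of $X\times\mathbb R$. Choose disjoint boxes around them, with the box of $Z$ inside $O_Z\times(0,J+1)$.

Consider the part of $E_0$ above one box. Sheet $i$ and the half $\{v=1\}$ of sheet $j$ together form exactly $Z\times\Sigma_0$. The rest lies in
$$\{v=-1,\ w=j\}\ \cup\ \{|v|\le1,\ w\notin\{i,j\}\}.$$
Replace $Z\times\Sigma_0$ by $Z\times\Sigma$. By Lemma B.6(1), this creates no intersection. Doing so in every box gives a compact embedded $(D+1)$-manifold $E$.

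On $Z\times\Sigma$, the projection is $(z,p)\mapsto\iota(z,t(p))$. By Lemma B.6(2), it has only indefinite folds. All definite folds of $E_0$ lay in the replaced pieces, so $f$ is a saddle map. It is onto because the points $(x,0,-1,j)$, $x\in V_j$, still belong to $E$.

*Step 4: the lift.* Since $O_Z$ is a ball and the structure group is connected, there is a smooth homotopy of sections $\sigma^a$ over $O_Z$, $0\le a\le1$, from $\sigma_i$ to $\sigma_j$. On $Z\times\Sigma$, define
$$\sigma(x,u,v,w)=\sigma^{(w-i)/(j-i)}(x).$$
On the unchanged part of each sheet $k$, define $\sigma=\sigma_k(x)$. The definitions agree outside a compact subset of each inserted piece, so $\sigma$ is smooth. By construction, $\pi\circ\sigma=f$. ∎

## Appendix C. Proof of Theorem 4.4

Suppose that $d=0$ and that no loss has a spurious local minimum. By (E2), $\varphi$ is a proper open map between $N$-manifolds. We show that it has a transfer, which contradicts a characteristic class computation.

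*Step 1: a covering outside a small set.* Let $R=\{\operatorname{rank}\mathrm D\varphi\le N-2\}$. Its image $K=\varphi(R)$ is closed by properness. The Sard–Federer theorem [Fed69, 3.4.3] states that a $C^k$ map on an open subset of $\mathbb R^N$ sends its points of rank at most $j<N$ to a set of zero Hausdorff measure in dimension $j+(N-j)/k$. With $j=N-2$ and $k=2$, this gives $\mathcal H^{N-1}(K)=0$.

In a chart, almost every line in any given direction therefore misses $K$. It follows that $U\setminus K$ is connected and dense in $U$ for every connected open $U\subset\mathcal M_r$.

Near a point of rank $N-1$, we can write $\varphi(y,t)=(y,\chi(y,t))$. Each $\chi(y,\cdot)$ is an open map on an interval, so it is strictly monotone. Hence $\varphi$ is a local homeomorphism at every point outside $R$. Since $\varphi$ is proper and $\mathcal M_r$ is connected, $\varphi$ is a covering over $\mathcal M_r\setminus K$ with some finite number $\nu\ge1$ of sheets.

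*Step 2: multiplicities.* Every fiber has at most $\nu$ points. Otherwise, disjoint neighborhoods of $\nu+1$ of them would have open images sharing a point outside $K$.

Let $\varphi^{-1}(W)=\{\theta_1,\dots,\theta_k\}$, and choose disjoint open neighborhoods $O_i$ of the $\theta_i$. By properness, $W$ has a connected open neighborhood $U$ with $\varphi^{-1}(U)\subset\bigcup_iO_i$. The number $\mu_i$ of preimages in $O_i$ of a point of $U\setminus K$ is locally constant, hence constant. It does not depend on the choices, and $\sum_i\mu_i=\nu$.

Assign to $W$ the multiset in which $\theta_i$ has multiplicity $\mu_i$. For every $W'\in U$, the total multiplicity in $O_i$ is again $\mu_i$, as one sees at nearby points outside $K$. Since the $O_i$ can be arbitrarily small, the multiset depends continuously on $W$. Passing to factor pairs gives a continuous map
$$s\colon\mathcal M_r\to\operatorname{Sym}^\nu\mathcal P=\mathcal P^\nu/S_\nu,\qquad\operatorname{Sym}^\nu\Phi\circ s=\Delta,$$
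where $\Delta(W)$ consists of $\nu$ copies of $W$.

*Step 3: the obstruction.* For a manifold $T$, the rational cohomology of $\operatorname{Sym}^\nu T$ is the $S_\nu$-invariant part of that of $T^\nu$ [Bre72, Chapter III]. Each class $\alpha$ on $T$ thus determines, naturally in $T$, a class $\widetilde\alpha$ on $\operatorname{Sym}^\nu T$ that pulls back to $\sum_i\mathrm{pr}_i^*\alpha$. For $\alpha\in H^*(\mathcal M_r;\mathbb Q)$ we obtain
$$\nu\alpha=\Delta^*\widetilde\alpha=s^*\widetilde{\Phi^*\alpha}.$$
So $\Phi^*$ is injective on rational cohomology.

Let $\gamma$ be the bundle of row spaces over $\mathcal M_r$. The rows of $A$ trivialize $\Phi^*\gamma$, so injectivity forces the rational Pontryagin class $p_1(\gamma)$ to vanish.

Since $\min(m,n)\ge r+2$, we can map the Grassmannian of oriented planes $V\subset\mathbb R^4$ into $\mathcal M_r$ by
$$V\mapsto\operatorname{diag}(\Pi_V,I_{r-2},0),$$
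where $\Pi_V$ is the orthogonal projector. The bundle $\gamma$ pulls back to the tautological plane bundle plus a trivial bundle. Hence $p_1(\gamma)$ pulls back to $e^2$, where $e$ is the Euler class of the plane bundle. This Grassmannian is the quadric surface in $\mathbb{CP}^3$, and $e$ is its hyperplane class up to sign. Therefore $e^2$ evaluates to $2$ on the fundamental class, a contradiction. ∎

## Appendix D. Proofs of Corollary 4.5 and Proposition 4.6

*Proof of Corollary 4.5.* Run the loops of Appendix A in all blocks simultaneously. The identity of $\prod_\ell\mathrm{SO}(r_\ell)$ then factors, up to homotopy, through a fiber. This gives the first lower bound, which the product of the Stiefel constraints attains.

Steps 1 and 2 of Appendix C apply unchanged to the product, and Step 3 applies to the row-space bundle of the first block. This gives $d\ge1$.

For the construction, apply Proposition B.2 to the product of the bundles in Appendix B.1, whose structure group is connected. Multiply only the first component of $\sigma$ by $\exp(Sy)$. This embeds $E$ as before. Applying (B.1) in each block shows that the joint parametrization is a saddle map, and Lemma B.1 concludes the proof. ∎

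*Proof of Proposition 4.6.* The parametrization is proper, because $\mathcal A$ is compact and $B=WA^\top(AA^\top)^{-1}$. By Theorem 4.2 it is not a submersion. In the local form (B.1), there are therefore $A_0\in\mathcal A$ and $0\ne\ell\in H$ such that $\ell$ is orthogonal to $\mathrm D\xi(\mathrm T_{A_0}\mathcal A)$.

Choose $z$ with $p=\ell^\top z\ne0$, a matrix $C$ of rank $r-1$ with $Cz=0$, and $y\ne0$ with $y^\top C=0$. Then $A_0p=0$, so
$$W_\star=CA_0-\tau yp^\top$$
has rank $r$ for every $\tau>0$. The point $(C,0)$ is stationary for $\frac12\|\psi-W_\star\|_F^2$, with Hessian
$$\|\dot CA_0\|_F^2+\|C\dot\xi\|_F^2+2\tau\,y^\top\dot C\dot\xi p.\tag{D.1}$$

Restrict to the hyperplane $\langle\ell,\dot\xi\rangle=0$, which contains the image of $\mathrm DF$. If $C\dot\xi=0$ there, then $\dot\xi=zk^\top$ with $p^\top k=0$, so $\dot\xi p=0$. By linearity, $|\dot\xi p|\le c_1\|C\dot\xi\|_F$ on the hyperplane. Also $|\dot C^\top y|\le c_2\|\dot CA_0\|_F$, since $A_0$ has full rank.

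Thus (D.1) is nonnegative on the hyperplane when $\tau c_1c_2\le1$. Pulling back by $\mathrm DF$ shows that $(C,A_0)$ is the required stationary point. ∎
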